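# TRAJECTORY FEEDBACK SUFFICES FOR EXPECTED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Safe/unsafe labels on whole trajectories have been argued to be useful only for chance constraints, because they do not identify expected costs. This paper shows that, in mixing Markov decision processes, they nevertheless suffice to optimize under expected constraints. Starting from a strictly safe policy, a polynomial-time algorithm finds a policy that satisfies all expected constraints and loses only $\tilde O(\sqrt H)$ return over horizon $H$. The annotator may follow any unknown monotone link, and the loss is polylogarithmic in the number of constraints. No learner with polynomially many labels can improve the rate $\sqrt H$ by more than logarithmic factors. The main tool is a new Stein lemma: the policy gradient of the label probability is, up to a small error, a nonnegative combination of the gradients of the hidden expected costs.

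## 1 INTRODUCTION

Most safe reinforcement learning (RL) algorithms constrain expected cumulative costs. Such costs are hard to write down, whereas a person can watch one episode and say whether it was acceptable. It is therefore important to know whether these one-bit judgments can replace the cost functions.

The paper *Foundation of Scalable Constraint Learning from Human Feedback* (Anonymous, n.d.; hereafter FSCL) formalized this question and answered it negatively. In a one-step example, it exhibits cost functions that produce the same labels but different sets of safe policies. FSCL therefore turns to chance constraints, for which it gives a policy gradient method without an optimality guarantee. It leaves active exploration open.

We ask how much return is actually lost by having only trajectory feedback. There are three obstacles. A label does not say which constraint was violated. It depends on the costs through an unknown, possibly discontinuous link. Finally, the probability of an unsafe label is not convex in the occupancy measure.

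In Section 3, we show that in mixing problems the loss attainable with polynomially many labels is $\tilde\Theta(\sqrt H)$ as a function of the horizon. The loss per step therefore vanishes. The same algorithm also solves the chance-constrained problem to this accuracy.

In Section 4, we present the Stein lemma behind this result. It holds for every Markov policy and every parameterization, and its error does not depend on the number of states.

In Section 5, we describe the algorithm. It explores actively, stays nearly safe while doing so, and fits neither the costs nor the link.

## 2 BACKGROUND AND NOTATIONS

We write $[N]=\{1,\dots,N\}$, and $\Delta([N])$ for the probability simplex. The symbol $\lesssim$ hides absolute constants. The symbol $\tilde O$ also hides factors polylogarithmic in the problem parameters. Norms of tensors are entrywise.

### 2.1 Constrained Markov Decision Processes (CMDPs)

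An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, an initial distribution, and transition kernels $P_h$. The rewards $r_h(s,a,s')$ and the costs $c_{n,h}(s,a,s')$, $n\in[N]$, lie in $[-1,1]$ and may depend on time. As in Proposition 2 of FSCL, the dynamics and rewards are known. The costs are unknown, and only an upper bound on $N$ is needed.

For a trajectory $\tau$, let $C(\tau)\in\mathbb R^N$ be its vector of cumulative costs. We write $T$ for a random trajectory and $C=C(T)$, and define
$$\nu(\tau)=\max_n C_n(\tau),\qquad \nu'(\pi)=\max_n\mathbb E^\pi[C_n].$$

**Definition 1 (E-CMDP and C-CMDP).** *The E-CMDP maximizes the expected return subject to $\nu'(\pi)\le0$. Its optimal value is denoted by $\mathrm{OPT}$. The C-CMDP maximizes the expected return subject to $\mathbb P^\pi(\nu(T)>0)\le\delta$.*

Let $d=H|\mathcal S||\mathcal A|$. The occupancy measure of a policy is the vector $x\in\mathbb R^d$ whose entry at $e=(h,s,a)$ is $x(e)=\mathbb P(S_h=s,A_h=a)$. We put $x(h,s)=\sum_a x(h,s,a)$.

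Occupancy measures form a polytope $\mathcal M$. Each $x\in\mathcal M$ is realized by the Markov policy $\pi^x_h(a|s)=x(h,s,a)/x(h,s)$, taken to be uniform where $x(h,s)=0$ (Altman, 1999). The return $\langle r,x\rangle$ and the expected cost vector $c(x)\in\mathbb R^N$ are linear in $x$.

### 2.2 Trajectory Feedback

In each episode, the learner runs a policy of its choice and receives one label $Y\in\{0,1\}$, where $1$ means unsafe.

**Assumption 1 (Monotone feedback).** *$\mathbb P(Y=1\mid T=\tau)=g(\nu(\tau))$ for an unknown nondecreasing link $g:\mathbb R\to[0,1]$. For known $\gamma\ge0$ and $\kappa\in(0,1/2]$, we have $g(-\gamma)\le\frac12-\kappa$, and $g(u)\ge\frac12$ for all $u>0$.*

This is a quantitative form of the feedback assumption in FSCL. Noiseless labels, which its counterexample uses, satisfy it with $\gamma=0$ and $\kappa=1/2$.

**Assumption 2 (Mixing).** *For a known integer $t_{\rm mix}\ge1$, every Markov policy, every $h\le H+1-t_{\rm mix}$, and all $s,s'$, the laws of $S_{h+t_{\rm mix}}$ started from $S_h=s$ and from $S_h=s'$ are within total variation distance $1/4$.*

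**Assumption 3 (Safe reference policy).** *A Markov policy $\pi^\circ$ and a number $\xi\in(0,1]$ with $\nu'(\pi^\circ)\le-\xi H$ are known. We denote the occupancy measure of $\pi^\circ$ by $\mu$.*

**Definition 2 (Coverage).** *For $B\ge1$, we call $x\in\mathcal M$ covered if $x(e)\le\max\{B\mu(e),1/(dH)\}$ for all $e$. Let $\mathrm{OPT}_B$ be the optimal value of the E-CMDP over covered $x$.*

Given $\varepsilon\in(0,1/2]$, we use the abbreviations
$$\Lambda=\lceil10\log(2NH/\varepsilon)\rceil,\qquad L=t_{\rm mix}\Lambda,\qquad \mathcal E=c_0L\Lambda^3=\tilde O(t_{\rm mix}),\tag{1}$$
where $c_0\ge1$ is an absolute constant fixed in Appendix D.

## 3 HOW MUCH IS LOST BY USING TRAJECTORY FEEDBACK?

Table 1 compares the answers.

Table 1: Expected constraints under trajectory feedback ($\gamma=0$, constant $\xi$).

| Result | Labels | Conclusion |
|---|---|---|
| FSCL | unlimited | the set of safe policies is not exactly identifiable |
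| Theorem 1 | polynomial | no violation, and loss $\tilde O(t_{\rm mix}\sqrt{BH})$ |
| Theorem 2 | polynomial | violation or loss $\tilde\Omega(\sqrt{t_{\rm mix}BH})$ is unavoidable |

Our main result is proven in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $B\ge1$ and $\delta\in(0,1)$. Take $\varepsilon=\min\{\delta,\kappa/(64H)\}$ in (1), put*
$$\Gamma=\gamma+\mathcal E\sqrt{BH},$$
*and suppose that $100\Gamma\le\xi H$. With probability at least $1-\delta$, Algorithm 1 returns a Markov policy $\hat\pi$ with*
$$\nu'(\hat\pi)\le0,\qquad \mathbb P^{\hat\pi}(\nu(T)>0)\le\delta,\qquad \text{return of }\hat\pi\ \ge\ \mathrm{OPT}_B-500\,\Gamma/\xi,$$
*and every policy $\pi$ that it executes has $\nu'(\pi)\le\mathcal E\sqrt H$. The number of labels and the running time are polynomial in $|\mathcal S|$, $|\mathcal A|$, $H$, $1/\kappa$ and $\log(1/\delta)$.*

If $100\Gamma>\xi H$, then $\pi^\circ$ already meets the return bound. With the other parameters fixed, the loss is $o(H)$ as long as $\log N=o(H^{1/8})$.

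The coverage restriction can be removed, as shown in Appendix B.

**Corollary 1.** *After a label-free modification of $\pi^\circ$, Theorem 1 holds with $\mathrm{OPT}$ in place of $\mathrm{OPT}_B$, with $\xi/2$ in place of $\xi$, and with $B=\tilde O(t_{\rm mix}|\mathcal S||\mathcal A|/\xi)$. The loss is then*
$$\tilde O\Big(\gamma/\xi+(t_{\rm mix}/\xi)^{3/2}\sqrt{|\mathcal S||\mathcal A|H}\Big).$$
*Applying this with $\delta/H$ in place of $\delta$ also yields a mixture of two Markov policies that is feasible for the C-CMDP. Its loss against the best history-dependent policy is of the same order.*

The next theorem, proven in Appendix C, shows that the dependence on $B$ and $H$ is optimal up to logarithms. It applies even to learners with much richer feedback.

**Theorem 2.** *Let $N,j,t_{\rm mix}\ge1$ and $B\ge4$ be integers, and put*
$$H=80Nj^2(B-1)t_{\rm mix},\qquad \Gamma_0=\sqrt{\frac{t_{\rm mix}(B-1)H}{5120N}}.$$
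*There are an MDP with $B$ actions and $B+1$ states and a random system of $N+1$ cost functions, satisfying Assumptions 2 and 3 with $\xi=1/5$, with the following property. Suppose that a learner observes the exact value of $\nu$ on at most $8^N/4$ adaptively chosen trajectories. Then, with probability at least $1/2$, its output $\pi$ has $\nu'(\pi)>\Gamma_0$ or has return below $\mathrm{OPT}_B-\Gamma_0$.*

With $N$ of order $\log^2H$, the number of labels is superpolynomial and $\Gamma_0=\tilde\Omega(\sqrt{t_{\rm mix}BH})$.

## 4 A STEIN LEMMA FOR TRAJECTORY FEEDBACK

### 4.1 What the Label Gradient Measures

A *score* for a Markov policy $\pi$ is a family of functions $\sigma_h(s,a)$ with $\sum_a\pi_h(a|s)\sigma_h(s,a)=0$. We write $Z=\sum_h\sigma_h(S_h,A_h)$ and $\|Z\|_2^2=\mathbb E^\pi[Z^2]$.

The main example is the derivative of $\log\pi_h(a|s)$ along a direction in parameter space. In that case $\mathbb E^\pi[YZ]$ is the derivative of the label probability, $\mathbb E^\pi[CZ]$ is the derivative of the expected costs, and $\|Z\|_2$ is the Fisher norm of the direction. The following theorem, proven in Appendix D, relates the two derivatives.

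**Theorem 3.** *Let Assumption 2 hold, let $g$ be any nondecreasing link, and let $\varepsilon\in(0,1/2]$. For every Markov policy $\pi$, there are $w>0$ and $p\in\Delta([N])$ such that, simultaneously for all scores $\sigma$,*
$$\big|\mathbb E^\pi[YZ]-w\langle p,\mathbb E^\pi[CZ]\rangle\big|\le(w+\varepsilon)\,\mathcal E\,\big(\|Z\|_2+L\|\sigma\|_\infty\big).\tag{2}$$
*Moreover,*
$$w\big(\nu'(\pi)-\langle p,\mathbb E^\pi C\rangle\big)\le(w+\varepsilon)\,\mathcal E\sqrt H,\tag{3}$$
$$\mathbb P^\pi\big(\|C-\mathbb E^\pi C\|_\infty>\mathcal E\sqrt H\big)\le\varepsilon.\tag{4}$$

To read the theorem, take a bounded score. Then $\mathbb E^\pi[CZ]$ can be of order $H$, while $\|Z\|_2=O(\sqrt H)$. Inequality (2) says that the label gradient is close to $w$ times the gradient of one aggregated constraint $\langle p,\mathbb E^\pi C\rangle$. Inequality (3) says that this constraint is nearly the most violated one. The error scales with $w$, so both statements remain useful when the label gradient is small.

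**Remark 1.** *For noiseless labels and Markov policies, $\mathbb E^\pi[YZ]$ is the chance-constraint gradient in Theorem 2 of FSCL. In mixing problems, that gradient is therefore approximately a Lagrangian gradient for the expected constraints.*

### 4.2 Idea of the Analysis

Suppose that we smooth the label function at scale $s$. For a bounded score and in units of $w$, smoothing costs about $s\sqrt H$, and a first-order Taylor expansion costs about $H/s$. Balancing the two gives only $H^{3/4}$.

We instead smooth at scale $\tilde O(t_{\rm mix})$ and use the Euler–Maclaurin formula. Each of its correction terms is a difference between the values of one derivative at two exchangeable points. As a result, the corrections of every order are sums of mean-zero terms. They have size $\sqrt H$ rather than $H$, and they decay geometrically with the order.

## 5 A POLICY GRADIENT ALGORITHM FOR E-CMDPS

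The error in (2) is large in directions that the current policy rarely explores. We cancel it with a logarithmic barrier, whose gradient is large in the same directions.

Put $\lambda=100\Gamma/(\xi H)\le1$. Call an entry $e$ *regular* if $B\mu(e)\ge1/(dH)$, and define
$$\mathcal X=\{x\in\mathcal M: x\text{ is covered},\ x\ge\lambda\mu\},\qquad b(x)=-\frac\lambda8\sum_{e\text{ regular}}\mu(e)\log x(e).$$

For $x\in\mathcal X$, let $x^t=\mu+t(x-\mu)\in\mathcal X$, and let $J_x(t)$ be the probability that $Y=1$ under $\pi^{x^t}$. The *label advantage* $v(x)\in\mathbb R^d$ has entries
$$v(x)(h,s,a)=\mathbb P^{\pi^x}(Y=1\mid S_h=s,A_h=a)-\mathbb P^{\pi^x}(Y=1\mid S_h=s)$$
at regular entries, and is zero elsewhere. A hat denotes a Monte Carlo estimate with entrywise accuracy $\kappa\lambda/(256H)$. The estimators, the grid, the step size $\alpha$ and the number of rounds $K$ are specified in Appendix A.

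**Algorithm 1: Barrier Label Gradient**

Set $x_1=\mu$. For $k=1,\dots,K$:

1. Scan a grid of $t\in[\xi/4,1]$ upward, running $\pi^{x_k^t}$ at each point. Stop at the first $t$ with $\hat J_{x_k}(t)\ge\frac12-\frac{3\kappa}4$ and $\hat J'_{x_k}(t)\ge\frac\kappa8$.
2. If the scan stops at $t$, *reject* $x_k$ and set $u_k=H\hat v(x_k^t)/\hat J'_{x_k}(t)+\nabla b(x_k)$.
3. Otherwise, *accept* $x_k$ and set $u_k=-r+\nabla b(x_k)$.
4. Let $x_{k+1}$ be the Euclidean projection of $x_k-\alpha u_k$ onto $\mathcal X$.

Return the policy of $(1-\lambda)\bar x+\lambda\mu$, where $\bar x$ is the accepted iterate with the highest return.

## 6 RELATED WORK

**Learning from Binary and Preference Feedback:** Chirra et al. (2024), TraCeS (2025) and FSCL fit cost models to trajectory labels. The guarantee in FSCL concerns prediction error on the sampled trajectories. Bennett et al. (2023) obtain safety guarantees from labels on individual state–action pairs. Chatterji et al. (2021) treat one linear score with a known logistic link. Zhang and Ying (2025) allow an unknown smooth link for preferences and prove convergence to a stationary policy. Theorem 1 gives a global guarantee with many hidden constraints and no smoothness.

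**Constrained RL and Optimization with Oracles:** Policy gradients for chance constraints with observed costs appear in Chow et al. (2017), Chen et al. (2024) and Lu and Yi (2026). Convex optimization from membership queries (Lee et al., 2018) needs accurate answers at fractional points. Trajectory labels answer such queries only to within about $\sqrt H$, and general methods for approximately convex problems lose a further factor polynomial in the dimension (Risteski and Li, 2016), which here is at least $H$. Bei et al. (2015) solve linear programs with hidden constraints when the oracle names a violated one. Messana et al. (2024) fit surrogate constraints for hidden knapsack problems.

Algorithm 1 is assembled from known devices: switching between objective and constraint steps (Polyak, 1967), radial search from an interior point (Renegar, 2016), and log-barrier regularization (Agarwal et al., 2021). Theorem 2 uses a hidden-set argument in the style of Svitkina and Fleischer (2011).

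**Stein's Lemma:** For Gaussian vectors, the analogue of (2) is exact (Stein, 1981). Ai et al. (2014) and Goldstein and Wei (2019) give non-Gaussian versions for one linear form. For maxima of sums, Gaussian approximation is known at rate $H^{-1/4}$ under general covariances (Chernozhukov et al., 2022), and at rate $H^{-1/2}$ under nondegeneracy conditions (Fang et al., 2023). We borrow the soft-maximum smoothing from this literature and the blocking argument from Yu (1994). Our proof makes no comparison with a Gaussian and needs no condition on the covariance of the costs.

## 7 CONCLUSION

In mixing MDPs with a strictly safe reference policy, trajectory feedback suffices for both expected and chance constraints. For expected constraints, the best loss attainable with polynomially many labels grows as $\sqrt H$, up to logarithms. The guarantee is informative when $H$ is large compared with $t_{\rm mix}^2B/\xi^2$. We assume known dynamics and have not optimized the polynomial label complexity. A factor $\sqrt{t_{\rm mix}}$ remains between the upper and lower bounds.

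## A PROOF OF THEOREM 1

This appendix uses Theorem 3, whose proof in Appendix D is independent of it. We first turn directions in occupancy space into scores.

**Lemma 1.** *Let $x\in\mathcal M$, and let $z\in\mathbb R^d$ vanish wherever $x$ does. With $z(h,s)=\sum_az(h,s,a)$ and $0/0=0$, put*
$$\sigma_h(s,a)=\frac{z(h,s,a)}{x(h,s,a)}-\frac{z(h,s)}{x(h,s)}.$$
*This is a score for $\pi^x$, with $\|Z\|_2^2\le\sum_ez(e)^2/x(e)$ and $\|\sigma\|_\infty\le2\max_e|z(e)|/x(e)$. If $z'$ is a difference of two occupancy measures, then*
$$\|\mathbb E[CZ]-c(z')\|_\infty\le2H\|z-z'\|_1.$$

*Proof.* The function $\sigma_h$ is the ratio $z/x$ centered conditionally on $S_h$, and the terms of $Z$ are martingale differences. This gives the two norm bounds. For any bounded random variable $F$,
$$\mathbb E[FZ]=\sum_{h,s,a}z(h,s,a)\big(\mathbb E[F\mid S_h=s,A_h=a]-\mathbb E[F\mid S_h=s]\big).\tag{5}$$
For $F=C_n$, the bracket is the advantage function $\mathrm{Adv}_n$ of $\pi^x$ for cost $n$, which is bounded by $2H$. The performance difference lemma (Kakade and Langford, 2002) states that $\langle\mathrm{Adv}_n,x'\rangle=c_n(x')-c_n(x)$ for all $x'\in\mathcal M$. Hence $\langle\mathrm{Adv}_n,z'\rangle=c_n(z')$, and the last claim follows. □

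**Estimators and parameters.** Fix $x\in\mathcal X$ and $t\in[\xi/4,1]$, and write $J=J_x$. Since $x^t\ge tx$ and $x^t\ge\lambda\mu$,
$$|x-\mu|\le\max\{1/t,1/\lambda\}\,x^t\le Rx^t,\qquad R:=4/(\xi\lambda).$$
Let $Z^t$ be given by Lemma 1 at $x^t$ with $z=x-\mu$. It is the $t$-derivative of the log-probability of the trajectory, so $J'(t)=\mathbb E[YZ^t]$. We have $|Z^t|\le2HR$ and $|\partial_tZ^t|\le HR^2$, so $|J'|\le2HR$ and $|J''|\le5H^2R^2$. We use a grid of mesh at most $\kappa/(160H^2R^2)$ that contains both endpoints. Then $J$ and $J'$ vary by at most $\kappa/32$ on each cell.

The quantities $J(t)$ and $J'(t)$ are the means of $Y$ and $YZ^t$. By (5), each regular entry of $v(x^t)$ is the mean of $YZ$ with $z$ a unit vector, and then $|Z|\le BdH/\lambda$.

Put $U=20H\sqrt d/\kappa$, $K=\lfloor512U^2/(\lambda^2H)\rfloor+1$ and $\alpha=\sqrt{2H/K}/U$. The definition of $\lambda$ and the hypothesis $\lambda\le1$ imply that $B$, $1/\xi$ and $1/\lambda$ are at most $H$. By Hoeffding's inequality, polynomially many episodes therefore make all estimates accurate with probability at least $1-\delta$. We work on this event. Each projection is a convex quadratic program of polynomial size, so the complexity claims hold.

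**Lemma 2.** *Every scanned point satisfies $\nu'(\pi^{x^t})\le\mathcal E\sqrt H$. If the scan stops at $t$, then $\nu'(\pi^{x^t})\ge-\gamma-\mathcal E\sqrt H$.*

*Proof.* By (4) and Assumption 1,
$$\nu'(\pi^{x^t})>\mathcal E\sqrt H\ \Rightarrow\ J(t)\ge\tfrac{1-\varepsilon}2,\qquad \nu'(\pi^{x^t})\le-\gamma-\mathcal E\sqrt H\ \Rightarrow\ J(t)\le\tfrac12-\kappa+\varepsilon.\tag{6}$$
At a stopping point, $J(t)\ge\frac12-\frac{25}{32}\kappa$, which gives the second claim.

For the first claim, it suffices to show that $J(t)\le\frac12-\frac\kappa4$ at every scanned point. At $t=\xi/4$, all expected costs are at most $-\xi H/2\le-\Gamma$, so $J(\xi/4)\le\frac12-\frac\kappa2$ by (6).

Given a scanned point $t$, let $t'\le t$ be the last grid point with $J(t')\le\frac12-\frac\kappa2$. Every grid point strictly between $t'$ and $t$ passed the first stopping test, and so failed the second. Thus $J'\le\frac\kappa8+\frac{2\kappa}{32}$ on the cell that follows such a point. Consequently,
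$$J(t)\le\tfrac12-\tfrac\kappa2+\tfrac\kappa{32}+\tfrac{3\kappa}{16}<\tfrac12-\tfrac\kappa4.\qquad\square$$

Let $x^\star$ attain $\mathrm{OPT}_B$. Define
$$y=(1-\lambda)x^\star+\lambda\mu\in\mathcal X,\qquad Q(x)=\sum_{e\text{ regular}}\frac{\mu(e)y(e)}{x(e)}.$$
Since $\sum_e\mu(e)=H$,
$$\langle\nabla b(x),x-y\rangle\ge\tfrac\lambda8\big(Q(x)-H\big).\tag{7}$$

**Lemma 3.** *If $x_k$ is rejected, then $\langle u_k,x_k-y\rangle\ge\lambda H/16$.*

*Proof.* Write $x=x_k$ and $Q=Q(x)$, and let $t$ be the stopping point. Take $(w,p)$ from Theorem 3 for $\pi^{x^t}$. Put $\ell(\cdot)=\langle p,c(\cdot)\rangle$ and $D=\ell(x-\mu)\le2H$.

*Step 1: $w\ge\varepsilon$.* By Lemma 1, $\|Z^t\|_2^2\le H/t+H/\lambda$, and the corresponding score is bounded by $2(1/t+1/\lambda)$. Both $\mathcal E\sqrt H$ and $\mathcal EL\le\mathcal E^2$ are at most $\lambda\xi H/100$. Hence (2) gives
$$|J'(t)-wD|\le(w+\varepsilon)\frac{6\xi H}{100t}\le(w+\varepsilon)H.\tag{8}$$
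The stopping rule gives $J'(t)\ge3\kappa/32$. If $w<\varepsilon$, then (8) would give $J'(t)\le4H\varepsilon\le\kappa/16$. Therefore $w+\varepsilon\le2w$.

*Step 2: the normalization.* By (3) and Lemma 2, $\ell(x^t)\ge-3\Gamma$. Put $a=-\ell(\mu)\ge\xi H$. Then
$$tD=\ell(x^t)+a\ge a-3\Gamma\ge\xi H/2.\tag{9}$$
Now (8) gives $|J'(t)-wD|\le wD/4$. Also $|\hat J'(t)-J'(t)|\le J'(t)/3$, so
$$wD/2\le\hat J'(t)\le2wD.\tag{10}$$

*Step 3: the direction $x-y$.* Since $\ell(x^\star)\le0$ and $a\le D+3\Gamma$, we have $\ell(y-\mu)\le(1-\lambda)D+3\Gamma$. Thus $\ell(x-y)\ge\lambda D-3\Gamma$.

Apply Lemma 1 at $x^t$, with $z'=x-y$ and with $z$ the restriction of $z'$ to the regular entries. Then $\|z-z'\|_1\le1/H$, and $\mathbb E[YZ]=\langle v(x^t),x-y\rangle$ by (5). On regular entries $x,y\le B\mu$, so
$$\|Z\|_2^2\le\frac1t\sum_{e\text{ regular}}\Big(x(e)+\frac{y(e)^2}{x(e)}\Big)\le\frac{H+BQ}t,\qquad\|\sigma\|_\infty\le\frac{2B}\lambda.$$
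Consequently $\mathcal E\|Z\|_2\le\Gamma(1+\sqrt{Q/H})/t$ and $\mathcal EL\|\sigma\|_\infty\le2\Gamma^2/(\lambda H)\le\Gamma$. From (2) and $\Gamma\ge1$,
$$\langle v(x^t),x-y\rangle\ge w\Big[\lambda D-3\Gamma-2-\frac{2\Gamma}t\big(1+\sqrt{Q/H}\big)-2\Gamma\Big]\ge w\Big[\lambda D-\frac\Gamma t\Big(10+\frac QH\Big)\Big].$$
By (9), $\Gamma/t\le\lambda D/50$. The right side is therefore at least $wD\lambda\big(\frac12-\frac Q{16H}\big)$. With (10), this gives
$$\Big\langle\frac{Hv(x^t)}{\hat J'(t)},\,x-y\Big\rangle\ge\frac{\lambda H}4-\frac{\lambda Q}8.$$
Adding (7) cancels $Q$ and leaves $\lambda H/8$. Replacing $v$ by $\hat v$ costs at most $\frac{8H}\kappa\cdot\frac{\kappa\lambda}{256H}\cdot2H=\lambda H/16$. □

*Proof of Theorem 1.* The set $\mathcal X$ has diameter at most $\sqrt{2H}$, and $\|u_k\|_2\le U$. Projection gives
$$\|x_{k+1}-y\|_2^2\le\|x_k-y\|_2^2-2\alpha\langle u_k,x_k-y\rangle+\alpha^2U^2.$$
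Summing over $k$ as in Zinkevich (2003),
$$\frac1K\sum_k\langle u_k,x_k-y\rangle\le U\sqrt{2H/K}<\lambda H/16.$$
Some round therefore has $\langle u_k,x_k-y\rangle<\lambda H/16$. By Lemma 3, this round is accepted. By (7),
$$\langle r,x_k\rangle\ge\langle r,y\rangle-3\lambda H/16\ge\mathrm{OPT}_B-3\lambda H.$$
The final mixture with $\mu$ loses at most $2\lambda H$, so the total loss is at most $5\lambda H=500\Gamma/\xi$.

The scan for $\bar x$ reached $t=1$. Lemma 2 thus gives $\nu'(\hat\pi)\le\mathcal E\sqrt H-\lambda\xi H\le-\mathcal E\sqrt H$. By (4), $\mathbb P^{\hat\pi}(\nu(T)>0)\le\varepsilon\le\delta$. The claim about executed policies is Lemma 2. □

## B PROOF OF COROLLARY 1

**Removing the coverage restriction.** For each entry $e$, compute by dynamic programming a Markov policy $\pi^e$ that attains $\omega(e)=\max_{x\in\mathcal M}x(e)$. Put $m=t_{\rm mix}\lceil\log(2dH)\rceil$.

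For $(i,s,a)\in\{0,\dots,m\}\times\mathcal S\times\mathcal A$, define a policy as follows. For each $h\equiv i\pmod{m+1}$, it follows $\pi^{(h,s,a)}$ during steps $\max\{1,h-m\},\dots,h$. It is arbitrary on any remaining steps. By Assumption 2, it visits each such $(h,s,a)$ with probability at least $\omega(h,s,a)-1/(2dH)$.

Let $\mu'$ be the average of the occupancy measures of these policies. Whenever $\omega(e)\ge1/(dH)$,
$$\mu'(e)\ge\frac{\omega(e)}{2(m+1)|\mathcal S||\mathcal A|}.$$
Replace $\mu$ by $(1-\xi/4)\mu+(\xi/4)\mu'$. Assumption 3 now holds with $\xi/2$, and all of $\mathcal M$ is covered with $B=8(m+1)|\mathcal S||\mathcal A|/\xi$.

**Chance constraints.** Let $\mathrm{OPT}_0\ge\mathrm{OPT}$ be the unconstrained optimal return. By linear programming duality, there is $\theta\in\mathbb R^N_{\ge0}$ with
$$\max_{x\in\mathcal M}\big[\langle r,x\rangle-\langle\theta,c(x)\rangle\big]=\mathrm{OPT}.$$
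Evaluating at the reference policy gives $\|\theta\|_1\lesssim1/\xi$.

Let $V_h$ be the optimal value function for the reward $f_h=r_h-\sum_n\theta_nc_{n,h}$. Assumption 2, applied to an optimal Markov policy, shows that $\max V_h-\min V_h\lesssim t_{\rm mix}/\xi$. Under any history-dependent policy,
$$\sum_hf_h=V_1(S_1)+\sum_h\big[f_h+V_{h+1}(S_{h+1})-V_h(S_h)\big].$$
Given the past, each bracket has nonpositive mean and range $O(t_{\rm mix}/\xi)$. By Azuma's inequality, with probability at least $1-1/H$,
$$\sum_hf_h\le\mathrm{OPT}+\eta,\qquad\eta=\tilde O(t_{\rm mix}\sqrt H/\xi).$$
On safe trajectories, the total reward is at most $\sum_hf_h$. The same argument with $\theta=0$ bounds the total reward by $\mathrm{OPT}_0+\eta$ with probability at least $1-1/H$. Hence the optimal value of the C-CMDP is at most $(1-\delta)\mathrm{OPT}+\delta\,\mathrm{OPT}_0+\eta+4$.

Now let $\hat\pi$ be the output for violation probability $\delta/H$. Follow an unconstrained optimal policy with probability $\delta-\delta/H$, and follow $\hat\pi$ otherwise. This mixture is feasible for the C-CMDP. Its loss exceeds that of $\hat\pi$ in the E-CMDP by at most $\eta+6$. □

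## C PROOF OF THEOREM 2

**Construction.** Put $k=j(B-1)$ and $m=16jNk$. An episode consists of $5m$ rounds of $t_{\rm mix}$ steps each, so its length is $H$. Also $\Gamma_0=kt_{\rm mix}/8$.

At the first step of a round, the agent chooses an action in $[B]$. The state stores this action until the round ends and then resets. Later actions in the round have no effect. The rewards and costs below are received at every step of the round, and we measure all totals in units of $t_{\rm mix}$. Assumption 2 holds because of the resets.

The first $m$ rounds give no reward. Split them into $N$ segments, each consisting of $k$ cells of $16j$ rounds. Independently in each cell, mark one uniformly random pair (round, action) with action different from $1$. Each cell has $16k$ such pairs. In these rounds the costs are as follows.

- Constraint $n\in[N]$ has cost $-1$ on the marked pairs of segment $n$, and cost $0$ otherwise.
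- Constraint $0$ has cost $\mathbb I(a\ne1)-(N+1)k/m$.

In the last $4m$ rounds, action $1$ gives reward $1$ and cost $1$ on every constraint. The other actions give reward $0$ and cost $-1$ on every constraint.

Let $X$ count the first $m$ rounds in which the action is not $1$. Let $F_n$ count the marked pairs played in segment $n$, and let $U$ be the total reward. Then
$$C_0=2U-4m+X-(N+1)k,\qquad C_n=2U-4m-F_n.$$

Let $\pi^\circ$ be the uniform policy. It has $\mathbb EU\le m$, so $\nu'(\pi^\circ)\le-m$ and $\xi=1/5$. Next, consider a policy that plays all marked pairs, plays action $1$ in the rest of the first $m$ rounds, and has $\mathbb EU=2m+k/2$. It is feasible. If it acts uniformly at the steps where actions have no effect, it is also covered. Thus $\mathrm{OPT}_B\ge2m+k/2$.

**The queries are uninformative.** The function $\nu_0=2U-4m+\max\{X-(N+1)k,\,0\}$ does not depend on the marks. We have $\nu(\tau)=\nu_0(\tau)$ unless $X<2Nk$ and every $F_n\ge1$.

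Fix a trajectory with $X<2Nk$, and let $X_n$ be the contribution of segment $n$ to $X$. By independence and the AM–GM inequality, the probability that every $F_n\ge1$ is at most
$$\prod_n\frac{X_n}{16k}\le8^{-N}.$$
Run the learner against $\nu_0$, with the same internal randomness as in the real run. Its queries and its output $\pi$ are then independent of the marks. By a union bound, the real run coincides with this one with probability at least $3/4$.

**An independent output fails.** Suppose that $\pi$ has return at least $\mathrm{OPT}_B-k/8$ and $\nu'(\pi)\le k/8$. Then $2\mathbb E^\pi U-4m\ge3k/4$. The constraints force $\mathbb E^\pi X\le2Nk$ and $\sum_n\mathbb E^\pi F_n\ge Nk/2$.

For a fixed $\pi$ with $\mathbb E^\pi X\le2Nk$, the mean of $\sum_n\mathbb E^\pi F_n$ over the marks is $\mathbb E^\pi X/(16k)\le N/8$. By Markov's inequality, the sum reaches $Nk/2$ with probability at most $1/4$. The learner therefore succeeds with probability at most $1/2$. □

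## D PROOF OF THEOREM 3

We fix $\pi$ and omit it from the notation. Put $\varepsilon_0=e^{-\Lambda}$. Then $\Lambda\ge14$, $\log N\le\Lambda/10$ and $5NH^2\varepsilon_0\le\varepsilon$. By Assumption 2 and submultiplicativity of the contraction coefficient, the laws of $S_{h+L}$ started from any two values of $S_h$ are within total variation distance $\varepsilon_0$.

We use Bernstein's inequality in the following form. Suppose that independent variables are bounded by $M$ and that their second moments sum to at most $V$. Then, for $q\ge1$, their sum is within $O(q(\sqrt V+M))$ of its mean with probability at least $1-2e^{-q}$.

A *block* is the part $(S_h,A_h,S_{h+1})_{h\in I}$ of the trajectory on an interval $I\subset[H]$.

**Lemma 4.** *Split the trajectory into consecutive blocks, all but the last of length at least $L$. Let $U_i$ be a function of block $i$, with $|U_i|\le M$ and $\sum_i\mathbb EU_i^2\le V$. With probability at least $1-5H\varepsilon_0$,*
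$$\Big|\sum_i(U_i-\mathbb EU_i)\Big|\lesssim\Lambda(\sqrt V+M).$$

*Proof.* Given blocks $1,\dots,i-2$, the law of block $i$ is within $\varepsilon_0$ of its marginal law. Hence the odd blocks can be replaced by independent copies, and so can the even blocks, at a total cost of $H\varepsilon_0$ in probability. Apply Bernstein's inequality with $q=\Lambda$ to each class. □

**Smoothing.** Since $g$ is nondecreasing and $\nu$ takes finitely many values, there is a finitely supported real random variable $\Theta$ with $g(\nu(\tau))=\mathbb P(\Theta<\nu(\tau))$ for all $\tau$. Let $\psi(u)=1/(1+e^{-u})$ and $\beta=1/(32L\Lambda)$. For $z\in\mathbb R^N$, define
$$\Phi(z)=\log\sum_ne^{\beta z_n},\qquad G(z)=\mathbb E_\Theta\,\psi\Big(\frac{\Phi(z)-\beta\Theta}\Lambda\Big),\qquad W(z)=\frac\beta\Lambda\,\mathbb E_\Theta\,\psi'\Big(\frac{\Phi(z)-\beta\Theta}\Lambda\Big).$$
Let $\rho_n(z)=e^{\beta z_n-\Phi(z)}$. Then $\rho(z)\in\Delta([N])$, $\nabla G=W\rho$, and $0<W\le1$.

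**Lemma 5.** *The following bounds hold.*

*(a) $\|\nabla^kG(z)\|_1\le(16L)^{1-k}W(z)$ for $1\le k\le\Lambda$.*

*(b) $|g(\nu(\tau))-G(C(\tau))|\le128L\Lambda^2\,W(C(\tau))$.*

*(c) $\langle\rho(z),z\rangle\ge\max_nz_n-32L\Lambda^2$.*

*Proof.* For (a) and (b), it suffices to treat a fixed value of $\Theta$. Write $u=(\Phi-\beta\Theta)/\Lambda$.

(a) Since $\psi'=\psi(1-\psi)$, induction shows that $\psi^{(j)}$ is a sum of $j!$ terms $\pm\psi^a(1-\psi)^b$ with $a,b\ge1$ and $a+b=j+1$. Hence $|\psi^{(j)}|\le j!\,\psi'\le\Lambda^{j-1}\psi'$ for $1\le j\le\Lambda$.

Next, $\partial_nu=\beta\rho_n/\Lambda$ and $\partial_n\rho_m=\beta\rho_m(\mathbb I(n=m)-\rho_n)$. By induction, $\nabla^k[\psi(u)]$ is a sum of terms $\pm\beta^k\Lambda^{-j}\psi^{(j)}(u)\,\Pi$ with $1\le j\le k$. Here $\Pi$ is a product of at most $k$ factors of $\rho$, with the remaining indices set equal to indices of those factors, so $\|\Pi\|_1=1$. One more differentiation turns each term into at most $2k+1$ terms. There are thus at most $(2k)^{k-1}$ terms at order $k$, and $\|\nabla^kG\|_1\le(2k\beta)^{k-1}W$. Finally, $2k\beta\le1/(16L)$.

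(b) We have $\beta\nu\le\Phi\le\beta\nu+\Lambda$. If $\Theta<\nu$, then $u>0$ and $1-\psi(u)\le2\psi'(u)$. If $\Theta\ge\nu$, then $u\le1$ and $\psi(u)\le4\psi'(u)$. The difference is therefore at most $4\Lambda W/\beta$.

(c) The quantity $\Phi(z)-\beta\langle\rho(z),z\rangle$ is the entropy of $\rho(z)$, which is at most $\log N\le\Lambda$. □

The next lemma is the central step.

**Lemma 6.** *Let $(X_i,Z_i)\in\mathbb R^N\times\mathbb R$ be at most $H$ independent pairs with*
$$\|X_i\|_\infty\le2L,\qquad\mathbb EZ_i=0,\qquad|Z_i|\le M,\qquad\sum_i\mathbb EZ_i^2\le V.$$
*With $X=\sum_iX_i$,*
$$\Big|\mathbb E\Big[G(X)\sum_iZ_i\Big]-\mathbb E\Big\langle\nabla G(X),\sum_iZ_iX_i\Big\rangle\Big|\lesssim L\Lambda^2(\sqrt V+M)\big(\mathbb EW(X)+H\varepsilon_0\big).$$

*Proof.* Define polynomials by $q_0=1$, and $q_k'=q_{k-1}$ and $\int_0^1q_k=0$ for $k\ge1$. Each $q_k$ with $k\ge1$ has a zero in $[0,1]$, so $|q_k|\le1$ on $[0,1]$ by induction. Also $q_1(t)=t-\frac12$, and $q_k(0)=q_k(1)$ for $k\ge2$. For smooth $f$, repeated integration by parts gives the Euler–Maclaurin formula
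$$f(1)-f(0)=\frac{f'(1)+f'(0)}2+\sum_{k=2}^{\Lambda-1}b_k\big(f^{(k)}(1)-f^{(k)}(0)\big)\pm\int_0^1f^{(\Lambda)}q_{\Lambda-1},\tag{11}$$
where $b_k=(-1)^{k-1}q_k(0)\in[-1,1]$.

Let $(X_i',Z_i')$ be independent copies of the pairs, and put $\Delta_i=X_i-X_i'$. Apply (11) to $f_i(t)=G(X-\Delta_i+t\Delta_i)$. Since $X-\Delta_i$ is independent of $Z_i$,
$$\mathbb E[G(X)Z_i]=\mathbb E\big[Z_i(f_i(1)-f_i(0))\big].$$
We have $f_i^{(k)}(1)=\langle\nabla^kG(X),\Delta_i^{\otimes k}\rangle$. Exchanging $(X_i,Z_i)$ with $(X_i',Z_i')$ swaps $X$ with $X-\Delta_i$ and negates $\Delta_i$. Therefore
$$\mathbb E\big[Z_if_i^{(k)}(0)\big]=(-1)^k\,\mathbb E\big[Z_i'\langle\nabla^kG(X),\Delta_i^{\otimes k}\rangle\big].$$
By Lemma 5(a), $|f_i^{(\Lambda)}|\le(4L)^\Lambda(16L)^{1-\Lambda}\le16L\varepsilon_0$. Sum over $i$ and put $b_1=1$. The difference in the statement then equals
$$\sum_{k=1}^{\Lambda-1}b_k\,\mathbb E\langle\nabla^kG(X),T_k\rangle+O(HML\varepsilon_0),\tag{12}$$
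where
$$T_1=\sum_i\Big[\tfrac12(Z_i-Z_i')\Delta_i-Z_iX_i\Big],\qquad T_k=\sum_i\big(Z_i-(-1)^kZ_i'\big)\Delta_i^{\otimes k}\quad(k\ge2).$$

Every summand of every $T_k$ has mean zero. For $k=1$, this follows from $\mathbb EZ_i=0$. For $k\ge2$, the summand changes sign under the exchange. The summands are independent over $i$, and their entries are bounded by $(|Z_i|+|Z_i'|)(4L)^k$.

The tensors have at most $\Lambda N^\Lambda$ entries in total. Apply Bernstein's inequality with $q=\Lambda^2$ and take a union bound. With probability at least $1-\varepsilon_0$,
$$\|T_k\|_\infty\lesssim(4L)^k\Lambda^2(\sqrt V+M)\quad\text{for all }k<\Lambda.$$
We always have $\|T_k\|_\infty\le2HM(4L)^k$ and $W\le1$. By Lemma 5(a),
$$\sum_{k=1}^{\Lambda-1}(4L)^k\|\nabla^kG(X)\|_1\le4L\,W(X)\sum_{k\ge1}4^{1-k}\lesssim L\,W(X).$$
Substituting these bounds into (12) proves the lemma. □

*Proof of Theorem 3.* Define
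$$w=\mathbb EW(C),\qquad p=\mathbb E[\nabla G(C)]/w\in\Delta([N]).$$
Neither depends on the score. Split $[H]$ into consecutive intervals of length $L$, the last possibly shorter.

*Proof of (4) and (3).* Apply Lemma 4 to each coordinate of $C$, with $M=L$ and $V=LH$. With probability at least $1-5NH\varepsilon_0$, we get $\|C-\mathbb EC\|_\infty\lesssim\Lambda L\sqrt H$. This gives (4). By Lemma 5(c),
$$\nu'(\pi)-\langle\rho(C),\mathbb EC\rangle\le2\|C-\mathbb EC\|_\infty+32L\Lambda^2.$$
Multiply by $W(C)$ and take expectations. The left side becomes $w(\nu'(\pi)-\langle p,\mathbb EC\rangle)$. On the right side, the exceptional event contributes $O(NH^2\varepsilon_0)=O(\varepsilon)$. This gives (3).

*Proof of (2).* Write $\sigma$ as the sum of its restrictions to the odd and the even intervals. The expression inside the absolute value in (2) is linear in $\sigma$. Restriction does not increase $\|Z\|_2$, because the terms of $Z$ are orthogonal. We may thus assume that $\sigma$ is supported on the intervals of one parity.

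Merge each interval of that parity with its successor, if any, into a block. In the even case, the first interval forms a block by itself. Let $X_i$ and $Z_i$ be the sums of the costs and of the scores in block $i$. Put
$$M=L\|\sigma\|_\infty,\qquad V=\|Z\|_2^2=\sum_i\mathbb EZ_i^2,\qquad\Psi=\sum_iZ_iX_i,\qquad\eta=L\Lambda^3(\sqrt V+M)(w+\varepsilon).$$
We show that consecutive terms in the list
$$\mathbb E[YZ],\qquad\mathbb E[G(C)Z],\qquad\mathbb E\langle\nabla G(C),\Psi\rangle,\qquad w\langle p,\mathbb E\Psi\rangle,\qquad w\langle p,\mathbb E[CZ]\rangle$$
differ by $O(\eta)$.

*First difference.* We have $\mathbb E[YZ]=\mathbb E[g(\nu(T))Z]$. By Lemma 5(b), the difference is at most $128L\Lambda^2\,\mathbb E[W(C)|Z|]$. By Lemma 4, $|Z|\lesssim\Lambda(\sqrt V+M)$ outside an event of probability $5H\varepsilon_0$. Since always $|Z|\le HM$, the difference is $O(\eta)$.

*Second difference.* Let $\mathcal F$ be generated by the initial states of all blocks. By the Markov property, the blocks are independent given $\mathcal F$. Put $\zeta_i=\mathbb E[Z_i\mid\mathcal F]$.

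We claim that $\mathbb E|\zeta_i|\le2M\varepsilon_0$. The variable $Z_i$ has mean zero given the initial state $s$ of its block, so $\zeta_i=0$ for the last block. For any other block carrying a score, let $S_{\rm mid}$ be the state after its first $L$ steps, and let $s'$ denote its final state. Then
$$\zeta_i(s,s')\,\mathbb P(s'\mid s)=\mathbb E\Big[Z_i\big(\mathbb P(s'\mid S_{\rm mid})-\mathbb P(s'\mid s)\big)\,\Big|\,s\Big].$$
Summing absolute values over $s'$ and using mixing proves the claim.

Next, let $V_{\mathcal F}=\sum_i\mathbb E[Z_i^2\mid\mathcal F]\le HM^2$. Its $i$-th term is a function of block $i$ and is bounded by $M^2$. The second moments of these terms sum to at most $M^2V$. By Lemma 4, $V_{\mathcal F}\lesssim\Lambda(\sqrt V+M)^2$ outside an event of probability $5H\varepsilon_0$.

Apply Lemma 6, conditionally on $\mathcal F$, to the pairs $(X_i,Z_i-\zeta_i)$. The expected error is at most a constant times
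$$L\Lambda^2\,\mathbb E\Big[\big(\sqrt{V_{\mathcal F}}+M\big)\big(\mathbb E[W(C)\mid\mathcal F]+H\varepsilon_0\big)\Big]\lesssim\eta.$$
Restoring the terms $\zeta_i$ costs at most $(1+2L)\sum_i\mathbb E|\zeta_i|\lesssim\eta$.

*Third difference.* It is at most $\mathbb E[W(C)\|\Psi-\mathbb E\Psi\|_\infty]$. By Lemma 4, $\|\Psi-\mathbb E\Psi\|_\infty\lesssim L\Lambda(\sqrt V+M)$ outside an event of probability $5NH\varepsilon_0$. This norm is always at most $4HLM$, so the difference is $O(\eta)$.

*Fourth difference.* The variable $Z_i$ is uncorrelated with the costs before block $i$. The costs after block $i$ begin at least $L$ steps after $Z_i$ is determined. Their covariance with $Z_i$ is thus at most $2HM\varepsilon_0$ in absolute value in each coordinate. Hence $\|\mathbb E\Psi-\mathbb E[CZ]\|_\infty\le2H^2M\varepsilon_0\lesssim\eta$. Since $w\le1$, the difference is $O(\eta)$.

Taking $c_0$ in (1) larger than all the implied constants completes the proof. □
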